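\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ln}{\hat L_n}

\title{Bypassing Matrix Concentration:\\
An Elementary Analysis of Projected Private SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

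\begin{document}
\maketitle

\begin{abstract}
Projected DP-SGD reduces the noise in differentially private training by
projecting each update onto the top gradient eigenspace of a small public
dataset, which is reused at every step. Zhou, Wu and Banerjee proved a
convergence rate for this method on smooth non-convex losses in which the
ambient dimension $p$ appears explicitly only through a factor $\ln p$. Their
proof combines a matrix concentration inequality, generic chaining, and two
theorems of spectral perturbation theory. In this paper, we give a short proof
that quotes no concentration or perturbation theorem. We measure all errors in
the Frobenius norm, where concentration follows by counting pairings and
eigenspace stability follows from the Cauchy--Schwarz inequality. The argument
gives the full convergence theorem and removes the factor $\ln p$. It also gives
a subspace identification bound that holds for every public sample size.
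\end{abstract}

\section{Introduction}

In empirical risk minimization (ERM), one looks for a model $\w\in\R^p$ with
small average loss $\Ln(\w)=\frac1n\sum_{i=1}^n\ell(\w,z_i)$ on a training set.
When the examples are sensitive, the usual requirement is \emph{differential
privacy} \citep{dmns}, and the usual algorithm is DP-SGD
\citep{song,bassily,abadi}, which adds Gaussian noise to each stochastic
gradient. All $p$ coordinates receive noise, so the error grows with the size of
the model.

\citet{zwb} proposed \emph{projected DP-SGD} (PDP-SGD) to avoid this cost. The
algorithm computes the second moment matrix of the gradients on $m$ public
examples, and keeps only the part of the noisy gradient that lies in its top-$k$
eigenspace. Their main convergence result, Theorem~4 of that paper, replaces $p$
by $k$ in the error rate, at the price of a term that accounts for the error in
the eigenspace. This term is the difficult part. The iterates depend on the
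public examples, so the eigenspace has to be accurate on the whole set $\cW$ of
possible iterates.

The original proof works in the spectral norm. It shifts the increments of the
second moment matrix to make them positive semidefinite, applies the
Ahlswede--Winter inequality, chains the resulting tail bounds, and converts the
tail into an expectation. It then applies the Davis--Kahan theorem twice, and
controls the denominators with Weyl's inequality and a lower bound on $m$.

In this paper, we show that the spectral norm is the source of most of this
work. A gradient outer product has rank one, so the hypotheses bound it, and its
increments, equally well in the Frobenius norm. That norm is Euclidean, and the
analysis of the eigenspace reduces to two steps:

\emph{1) Counting pairings.} An even power of a Euclidean norm is a polynomial.
Expanding it bounds every even moment of the sampling error, with no dependence
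on the dimension. Adding these moments over the links of a chain gives one
random variable that controls all of $\cW$.

\emph{2) Comparing two maximizers.} The empirical and population projections
each maximize a linear function. Adding the two optimality inequalities bounds
their distance. No empirical eigen-gap appears, so there is no threshold on $m$.

We obtain the following results.

\textbf{Uniform accuracy of the projections.} The distance between the empirical
and population projections is bounded in mean square, simultaneously over all
iterations, for every $m\ge1$ (Theorem~\ref{thm:sub}). Theorem~3 of \citet{zwb}
bounds the first moment for large $m$. The second moment is what the convergence
proof needs.

\textbf{Convergence.} For smooth non-convex losses, we prove both assertions of
their main theorem (Theorem~\ref{thm:main}). Informally, with the gradient
bound, the smoothness and the eigen-gaps treated as constants, a random iterate
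$\w_R$ satisfies
\[
\E\|\nabla\Ln(\w_R)\|^2\le
\tilde O\Big(\frac{k}{n\epsilon}\Big)+O\Big(\frac{\gamma_2^2(\cW,d)}{m}\Big)
\]
when the principal component of the gradient dominates. The original bound has
an additional $\ln p$ in the second term. The same estimates cover convex losses
(Theorem~\ref{thm:convex}). There we keep one term that the original statement
omits, and we show that it cannot be dropped.

\textbf{Related work.} The algorithm, the theorem, and the plan of proving
uniform convergence over $\cW$ by chaining are due to \citet{zwb}. We know of no
other proof of their theorem. \citet{kairouz} analyze a private AdaGrad method
for convex losses. \citet{yu} analyze a related projection method with fresh
public samples. \citet{sha} split the public data into $T$ blocks, one for each
iteration, and obtain a subspace error that scales as $\sqrt{T\ln p/m}$.

The techniques we use are known, and our contribution is to combine them into a
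short proof. Treating a fixed covariance matrix as a vector in Hilbert--Schmidt
space is standard in kernel PCA \citep{zwald}. Counting pairings is the
classical proof of Khintchine's inequality. Generic chaining is due to
\citet{talagrand}. Its form with moments of order $2^j$ at level $j$ was
observed by Lata{\l}a and by Mendelson \citep[see][]{latala}, and
\citet{dirksen} gives general moment and tail bounds for chaining. The
comparison of maximizers is the variational $\sin\Theta$ argument of
\citet{vulei}. The descent step follows \citet{ghadimi} and \citet{zwb}. We
prove everything that we need from these works.

\section{Preliminaries}\label{sec:pre}

The private dataset $S=\{z_1,\dots,z_n\}$ and the public dataset
$S_h=\{\tilde z_1,\dots,\tilde z_m\}$ consist of independent draws from a
distribution $\cP$. Our bounds hold conditionally on $S$, for almost every $S$,
and may therefore also be averaged over $S$.

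\textbf{Notation.} We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the
Euclidean norm and inner product. For matrices, $\|\cdot\|$ is thus the
\emph{Frobenius} norm, which dominates the spectral norm. Put
\[
F_\w(z)=\nabla\ell(\w,z)\nabla\ell(\w,z)^\top,\qquad
M(\w)=\frac1m\sum_{i=1}^mF_\w(\tilde z_i),\qquad
\Sigma(\w)=\E_{z\sim\cP}F_\w(z).
\]
Fix $1\le k<p$. At the iterate $\w_t$, let $\hat\Pi_t$ and $\Pi_t$ be the
orthogonal projections onto the top-$k$ eigenspaces of $M(\w_t)$ and
$\Sigma(\w_t)$. Ties are broken by a fixed measurable rule. The numbers
$\alpha_t>0$ are lower bounds on the population eigen-gaps:
$\lambda_k(\Sigma(\w_t))-\lambda_{k+1}(\Sigma(\w_t))\ge\alpha_t$. As in
\citet{zwb}, $\cW\subseteq\R^p$ is a fixed set containing all possible iterates
$\w_1,\dots,\w_T$, whatever the data, mini-batches and noise may be. We use
their two assumptions.

\begin{asmp}\label{a:bdd}
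$\|\nabla\ell(\w,z)\|\le G$ for all $\w$ and $z$.
\end{asmp}

\begin{asmp}\label{a:lip}
There are $\rho>0$ and a pseudo-metric $d$ on $\R^p$ such that
$\|\nabla\ell(\w,z)-\nabla\ell(\w',z)\|\le\rho\,d(\w,\w')$ for all $\w,\w'$
and $z$.
\end{asmp}

\section{Projected Private Gradient Descent}

Algorithm~\ref{alg} recalls PDP-SGD. For $(\epsilon,\delta)$-differential
privacy, \citet[Theorem~1]{zwb}, following \citet{abadi}, calibrate the noise as
\begin{equation}\label{eq:sigma}
\sigma^2=c_2\,\frac{G^2T\ln(1/\delta)}{n^2\epsilon^2}
\end{equation}
with an absolute constant $c_2$. Privacy enters our analysis only through this
value.

\begin{algorithm}[h]
\caption{PDP-SGD \citep{zwb}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: datasets $S,S_h$, starting point $\w_0$, noise level
$\sigma$, step size $\eta$.
\FOR{$t=0,\dots,T$}
\STATE Compute $\hat\Pi_t$ from the public matrix $M(\w_t)$.
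\STATE Let $\g_t$ be the average gradient at $\w_t$ on a uniformly sampled
mini-batch from $S$.
\STATE Draw $\bb_t\sim\mathcal N(0,\sigma^2I_p)$. Set
$\tilde\g_t=\hat\Pi_t(\g_t+\bb_t)$ and $\w_{t+1}=\w_t-\eta\tilde\g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Identifying the Gradient Subspace}\label{sec:sub}

The size of $\cW$ is measured by Talagrand's functional.

\begin{defn}[$\gamma_2$ function]
A sequence of nonempty sets $\cA_j\subseteq\cW$ is admissible if $|\cA_0|=1$ and
$|\cA_j|\le2^{2^j}$ for $j\ge1$. With the infimum over admissible sequences,
\[
\gamma_2(\cW,d)=\inf\ \sup_{\w\in\cW}\ \sum_{j\ge0}2^{j/2}d(\w,\cA_j).
\]
\end{defn}

We abbreviate this to $\gamma$ and assume that it is finite, since otherwise
there is nothing to prove. The term $j=0$ shows that $\cW$ has $d$-diameter at
most $2\gamma$. A chain also has a starting point, whose contribution depends on
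the size of the gradients. To account for it, set
\[
G_\cW=\sup_{\w\in\cW}\ \operatorname*{ess\,sup}_{z\sim\cP}\|\nabla\ell(\w,z)\|\le G,
\qquad
\Gamma=\max\{\rho\gamma,\ G_\cW/4\}.
\]
In the setting of the main theorem, $\Gamma$ is simply $\rho\gamma$
(Lemma~\ref{lem:root} in Appendix~\ref{app:main}). Throughout, $C=72$.

\begin{theo}[Second Moment Concentration]\label{thm:conc}
Under Assumptions~\ref{a:bdd} and~\ref{a:lip}, the uniform error
$\cE=\sup_{\w\in\cW}\|M(\w)-\Sigma(\w)\|$ satisfies
\[
\E\,\cE^2\le\frac{C^2G^2\Gamma^2}{m},\qquad
\mathbb P\Big(\cE>\frac{CuG\Gamma}{\sqrt m}\Big)\le4e^{-u^2/4}
\quad\text{for all }u>0.
\]
\end{theo}

A deterministic inequality transfers this bound to the projections.

\begin{theo}[Subspace Closeness]\label{thm:sub}
Under Assumptions~\ref{a:bdd} and~\ref{a:lip}, for every $m\ge1$,
\[
\E\max_{1\le t\le T}\alpha_t^2\|\hat\Pi_t-\Pi_t\|^2\le\frac{4C^2G^2\Gamma^2}{m}.
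\]
\end{theo}

With $\Gamma=\rho\gamma$, these results imply Theorems~2 and~3 of \citet{zwb},
in a stronger norm and without the factor $\sqrt{\ln p}$. A term for the
starting point also occurs in their proof, and is absorbed into the $O(\cdot)$
of their statements. For general losses it has to be kept, as the example in
Appendix~\ref{app:convex} shows.

\subsection{Convergence of the Empirical Risk}\label{sec:conv}

We now state the main theorem. As in the original, $\Ln$ is bounded below, and
$\tilde O$ hides $\ln(1/\delta)$ and the initial suboptimality
$D=\Ln(\w_0)-\inf_\w\Ln(\w)$. We also give a bound in which nothing is hidden.

\begin{theo}[Smooth and Non-convex]\label{thm:main}
Suppose that Assumptions~\ref{a:bdd} and~\ref{a:lip} hold, and that $\Ln$ is
almost surely $\rho$-smooth and bounded below. Let $\eta=1/\sqrt T$ and
$\Lambda=\frac1T\sum_{t=1}^T\alpha_t^{-2}$. Then
\begin{equation}\label{eq:main}
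\frac1T\sum_{t=1}^T\E\|\Pi_t\nabla\Ln(\w_t)\|^2\le
\frac{2D+2\rho(G^2+k\sigma^2)}{\sqrt T}+\frac{8C^2\Lambda G^4\rho^2\gamma^2}{m}.
\end{equation}
For $T=\Theta(n^2\epsilon^2)$ and $\sigma$ as in \eqref{eq:sigma}, the right
side is
\begin{equation}\label{eq:rate}
\tilde O\Big(\frac{k\rho G^2}{n\epsilon}\Big)
+O\Big(\frac{\Lambda G^4\rho^2\gamma_2^2(\cW,d)}{m}\Big).
\end{equation}
Suppose in addition that the principal component dominates: for some $c>0$,
\begin{equation}\label{eq:dom}
\sum_{t=1}^T\E\|(I-\Pi_t)\nabla\Ln(\w_t)\|^2\le
c\sum_{t=1}^T\E\|\Pi_t\nabla\Ln(\w_t)\|^2 .
\end{equation}
Then the same bounds, multiplied by $1+c$, hold for $\E\|\nabla\Ln(\w_R)\|^2$,
where $R$ is drawn independently and uniformly from $\{1,\dots,T\}$.
\end{theo}

For convex losses, each update is followed by Euclidean projection onto the ball
$\cH=\{\w:\|\w\|\le B\}$, and $\w^\star$ denotes a minimizer of $\Ln$ on $\cH$.

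\begin{theo}[Convex and Lipschitz]\label{thm:convex}
Suppose that Assumptions~\ref{a:bdd} and~\ref{a:lip} hold, $\Ln$ is convex, and
each $\Sigma(\w_t)$ has rank $k$. Let $\eta=1/\sqrt T$,
$\Lambda'=\frac1T\sum_{t=1}^T\alpha_t^{-1}$ and
$\bar\w=\frac1T\sum_{t=1}^T\w_t$. Then
\[
\E\Ln(\bar\w)-\Ln(\w^\star)\le
\frac{4B^2+G^2+k\sigma^2}{2\sqrt T}+4CBG\cdot\frac{\Lambda'G\Gamma}{\sqrt m}.
\]
\end{theo}

With $T$ and $\sigma$ as above and $B$ constant, the first term is
$\tilde O(kG^2/(n\epsilon))$. In comparison with Theorem~5 of \citet{zwb}, the
second term has no $\ln p$, displays the factor $BG$ that their proof absorbs,
and has $\Gamma$ in place of $\rho\gamma$. The last change is necessary
(Appendix~\ref{app:convex}).

\section{Conclusion and Future Work}

In the Frobenius norm, the convergence of PDP-SGD follows from a moment count, a
telescoping sum along a chain, and a comparison of two projections. The factor
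$\ln p$ in the original rate came from the matrix inequality used to prove it.
The dimension can still enter through $\gamma_2(\cW,d)$, and proving useful
bounds on this quantity for neural networks is a natural next step.

\begin{thebibliography}{14}
\small

\bibitem[Abadi et~al.(2016)]{abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and
L.~Zhang. Deep learning with differential privacy. In \emph{ACM CCS}, 2016.

\bibitem[Bassily et~al.(2014)]{bassily}
R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization:
Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem[Dirksen(2015)]{dirksen}
S.~Dirksen. Tail bounds via generic chaining. \emph{Electronic Journal of
Probability}, 20, 2015. arXiv:1309.3522.

\bibitem[Dwork et~al.(2006)]{dmns}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity
in private data analysis. In \emph{TCC}, 2006.

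\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex
stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368,
2013.

\bibitem[Kairouz et~al.(2020)]{kairouz}
P.~Kairouz, M.~Ribero, K.~Rush, and A.~Thakurta. Fast dimension independent
private AdaGrad on publicly estimated subspaces. arXiv:2008.06570, 2020.

\bibitem[Lata{\l}a and Tkocz(2015)]{latala}
R.~Lata{\l}a and T.~Tkocz. A note on suprema of canonical processes based on
random variables with regular moments. \emph{Electronic Journal of Probability},
20, 2015. arXiv:1406.6584.

\bibitem[Sha et~al.(2023)]{sha}
H.~Sha, R.~Liu, Y.~Liu, and H.~Chen. PCDP-SGD: Improving the convergence of
differentially private SGD via projection in advance. arXiv:2312.03792, 2023.

\bibitem[Song et~al.(2013)]{song}
S.~Song, K.~Chaudhuri, and A.~D. Sarwate. Stochastic gradient descent with
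differentially private updates. In \emph{IEEE GlobalSIP}, 2013.

\bibitem[Talagrand(2014)]{talagrand}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer,
2014.

\bibitem[Vu and Lei(2013)]{vulei}
V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high
dimensions. \emph{Annals of Statistics}, 41(6):2905--2947, 2013.

\bibitem[Yu et~al.(2021)]{yu}
D.~Yu, H.~Zhang, W.~Chen, and T.-Y. Liu. Do not let privacy overbill utility:
Gradient embedding perturbation for private learning. In \emph{ICLR}, 2021.

\bibitem[Zhou et~al.(2021)]{zwb}
Y.~Zhou, Z.~S. Wu, and A.~Banerjee. Bypassing the ambient dimension: Private SGD
with gradient subspace identification. In \emph{ICLR}, 2021. arXiv:2007.03813.

\bibitem[Zwald and Blanchard(2005)]{zwald}
L.~Zwald and G.~Blanchard. On the convergence of eigenspaces in kernel principal
component analysis. In \emph{NIPS}, 2005.

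\end{thebibliography}

\appendix

\section{Uniform Convergence in the Frobenius Norm: Proofs for
Section~\ref{sec:sub}}

\subsection{Concentration by Counting}

For a bounded measurable function $h$ from examples to a Euclidean space, write
$\Delta h=\frac1m\sum_{i=1}^mh(\tilde z_i)-\E_{z\sim\cP}h(z)$ and
$\|h\|_\infty=\operatorname{ess\,sup}_z\|h(z)\|$. In this notation,
$M(\w)-\Sigma(\w)=\Delta F_\w$.

\begin{lemma}\label{lem:mom}
For every integer $r\ge1$, we have
$\E\|\Delta h\|^{2r}\le(4r\|h\|_\infty^2/m)^r$.
\end{lemma}

\begin{proof}
Let $z_1',\dots,z_m'$ be an independent copy of $S_h$, and put
$X_i=h(\tilde z_i)-h(z_i')$. These vectors are independent and symmetric, with
norm at most $2\|h\|_\infty$. By Jensen's inequality,
\[
\E\|m\Delta h\|^{2r}\le\E\Big\|\sum_iX_i\Big\|^{2r}
=\sum_{i_1,\dots,i_{2r}}\E\big[\langle X_{i_1},X_{i_2}\rangle\cdots
\langle X_{i_{2r-1}},X_{i_{2r}}\rangle\big].
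\]
By symmetry, a term vanishes if some index occurs an odd number of times. In
every other term, the $2r$ positions can be split into pairs with equal indices.
There are $1\cdot3\cdots(2r-1)\le r^r$ pairings, and $m^r$ ways to give each
pair an index. Each term is at most $(2\|h\|_\infty)^{2r}$, so the sum is at
most $(4rm\|h\|_\infty^2)^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
The identity $\ba\ba^\top-\bb\bb^\top=\ba(\ba-\bb)^\top+(\ba-\bb)\bb^\top$ and
the two assumptions give
\begin{equation}\label{eq:lip}
\|F_\w(z)-F_{\w'}(z)\|\le2G\rho\,d(\w,\w')\qquad\text{for all }z.
\end{equation}
Choose an admissible sequence with $\sum_j2^{j/2}d(\w,\cA_j)\le1.01\gamma$ for
all $\w\in\cW$. (If $\gamma=0$, then $d$ vanishes on $\cW$ and any sequence will
do.) Let $\pi_j(\w)$ be a point of $\cA_j$ nearest to $\w$, and define the links
\[
h_0^\w=F_{\pi_0(\w)},\qquad
h_j^\w=F_{\pi_j(\w)}-F_{\pi_{j-1}(\w)}\quad(j\ge1).
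\]
Since $d(\w,\pi_j(\w))\to0$, inequality \eqref{eq:lip} shows that
$\Delta F_\w=\sum_{j\ge0}\Delta h_j^\w$. It also shows that $\cE$ is a supremum
over the countable set $\bigcup_j\cA_j$, hence measurable, and that
\begin{equation}\label{eq:length}
\begin{split}
\sum_{j\ge0}2^{j/2}\|h_j^\w\|_\infty
&\le G_\cW^2+2G\rho\sum_{j\ge1}2^{j/2}\big(d(\w,\cA_j)+d(\w,\cA_{j-1})\big)\\
&\le G_\cW^2+5G\rho\gamma\ \le\ 9G\Gamma .
\end{split}
\end{equation}

Fix an integer $q\ge1$ and let $r_j=q2^j$. The set $\cF_j=\{h_j^\w:\w\in\cW\}$
has at most $4^{r_j}$ elements, since a link is determined by its endpoints.
With $0/0=0$, put
\[
U=\sum_{j\ge0}\ \sum_{h\in\cF_j}
\Big(\frac{m\|\Delta h\|^2}{32\,r_j\|h\|_\infty^2}\Big)^{r_j}.
\]
Lemma~\ref{lem:mom} gives $\E U\le\sum_{j\ge0}4^{r_j}8^{-r_j}\le2^{1-q}$. Each
ratio in parentheses is at most $\max\{1,U\}$. Hence, by \eqref{eq:length},
\[
\cE\le\sup_{\w\in\cW}\sum_{j\ge0}\|\Delta h_j^\w\|
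\le9G\Gamma\sqrt{\frac{32\,q\max\{1,U\}}{m}}.
\]
For $q=1$ we have $\E\max\{1,U\}\le2$, which gives the mean square bound.

The tail bound is trivial for $u<1$. For $u\ge1$, take $q=\lfloor u^2\rfloor$
and use Markov's inequality: $\mathbb P(U>1)\le2^{1-q}\le4e^{-u^2/4}$.
\end{proof}

\subsection{From Matrices to Projections}

\begin{lemma}[cf.\ \citealp{vulei}]\label{lem:proj}
Let $\Pi$ and $\hat\Pi$ project onto top-$k$ eigenspaces of symmetric matrices
$\Sigma$ and $M$. If $\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)\ge\alpha>0$, then
$\alpha\|\hat\Pi-\Pi\|\le2\|M-\Sigma\|$.
\end{lemma}

\begin{proof}
Let $\bu_1,\dots,\bu_p$ be an orthonormal eigenbasis of $\Sigma$, with
eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, whose first $k$ vectors span the
range of $\Pi$. The numbers $x_i=\|\hat\Pi\bu_i\|^2$ lie in $[0,1]$ and sum to
$k$. Thus $\sum_{i>k}x_i=\sum_{i\le k}(1-x_i)=\frac12\|\Pi-\hat\Pi\|^2$, and
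\[
\langle\Sigma,\Pi-\hat\Pi\rangle
=\sum_{i\le k}\lambda_i(1-x_i)-\sum_{i>k}\lambda_ix_i
\ge\frac{\lambda_k-\lambda_{k+1}}2\,\|\Pi-\hat\Pi\|^2 .
\]
The same computation for $M$ gives $\langle M,\hat\Pi-\Pi\rangle\ge0$. Adding
the two inequalities,
\[
\tfrac\alpha2\|\Pi-\hat\Pi\|^2\le\langle\Sigma-M,\Pi-\hat\Pi\rangle
\le\|\Sigma-M\|\,\|\Pi-\hat\Pi\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Since $\w_t\in\cW$, Lemma~\ref{lem:proj} gives
$\alpha_t\|\hat\Pi_t-\Pi_t\|\le2\cE$ for every $t$, regardless of how $\w_t$
depends on $S_h$. Square this and apply Theorem~\ref{thm:conc}.
\end{proof}

\section{Proofs for Section~\ref{sec:conv}}\label{app:main}

We first dispose of the starting point of the chain.

\begin{lemma}\label{lem:root}
For the unconstrained Algorithm~\ref{alg}, if $\Ln$ is almost surely bounded
below, then $\Gamma=\rho\gamma$.
\end{lemma}

\begin{proof}
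Fix an example $z$ and put $\ba=\nabla\ell(\w_0,z)$. If $S_h$ consists of $m$
copies of $z$, then $\hat\Pi_0\ba=\ba$, and the noise $\bb_0=s\ba/\eta-\g_0$
gives $\w_1=\w_0-s\ba$. So $\cW$ contains $\w_0-s\ba$ for every $s\in\R$.
Gradients vary by at most $2\rho\gamma$ on $\cW$, and therefore
\[
\frac{\mathrm d}{\mathrm ds}\Ln(\w_0-s\ba)
\le-\langle\nabla\Ln(\w_0),\ba\rangle+2\rho\gamma\|\ba\|
\qquad\text{for all }s.
\]
As $\Ln$ is bounded below, we must have
$\langle\nabla\Ln(\w_0),\ba\rangle\le2\rho\gamma\|\ba\|$ for almost every $S$.

For almost every $z$, the vector $\ba$ lies in the support of the law of
$\nabla\ell(\w_0,\cdot)$. Any ball around $\ba$ then contains all $n$ private
gradients, and so their mean $\nabla\Ln(\w_0)$, with positive probability.
Shrinking the ball gives $\|\ba\|\le2\rho\gamma$. Consequently
$\|\nabla\ell(\w,z)\|\le4\rho\gamma$ for all $\w\in\cW$, that is,
$G_\cW\le4\rho\gamma$.
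\end{proof}

This is the only step that uses \emph{all possible} iterates. For a smaller
fixed set $\cW$ that contains the iterates almost surely, everything else stays
valid, and \eqref{eq:main} holds with $\Gamma$ in place of $\rho\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\bv_t=\nabla\Ln(\w_t)$, and let $\E_t$ denote expectation given $S$,
$S_h$ and $\w_0,\dots,\w_t$. This conditioning fixes the rank-$k$ projection
$\hat\Pi_t$, so
\begin{equation}\label{eq:step}
\E_t\tilde\g_t=\hat\Pi_t\bv_t,\qquad \E_t\|\tilde\g_t\|^2\le G^2+k\sigma^2 .
\end{equation}
By smoothness and the identity
$\langle\bv_t,\hat\Pi_t\bv_t\rangle=\|\hat\Pi_t\bv_t\|^2$,
\[
\eta\|\hat\Pi_t\bv_t\|^2\le
\Ln(\w_t)-\E_t\Ln(\w_{t+1})+\frac{\rho\eta^2}2(G^2+k\sigma^2).
\]
Take expectations and sum over $t=0,\dots,T$. Since $\eta T=\sqrt T$ and
$(T+1)\eta^2\le2$,
\begin{equation}\label{eq:descent}
\frac1T\sum_{t=1}^T\E\|\hat\Pi_t\bv_t\|^2\le\frac{D+\rho(G^2+k\sigma^2)}{\sqrt T}.
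\end{equation}
Next, $\|\bv_t\|\le G$ implies
\[
\|\Pi_t\bv_t\|^2\le2\|\hat\Pi_t\bv_t\|^2+2G^2\|\hat\Pi_t-\Pi_t\|^2 .
\]
Take expectations and average over $t$. Bounding the first term by
\eqref{eq:descent}, and the second by Theorem~\ref{thm:sub} and
Lemma~\ref{lem:root}, gives \eqref{eq:main}.

For $T=\Theta(n^2\epsilon^2)$, formula \eqref{eq:sigma} gives
$\sigma^2=O(G^2\ln(1/\delta))$, and \eqref{eq:rate} follows. Finally, by
orthogonality and \eqref{eq:dom},
\[
\E\|\nabla\Ln(\w_R)\|^2
=\frac1T\sum_{t=1}^T\E\big[\|\Pi_t\bv_t\|^2+\|(I-\Pi_t)\bv_t\|^2\big]
\le\frac{1+c}T\sum_{t=1}^T\E\|\Pi_t\bv_t\|^2.\qedhere
\]
\end{proof}

\section{The Convex Case}\label{app:convex}

Nothing in this appendix is needed for the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We keep the notation $\bv_t$ and $\E_t$, and first check that
$\bv_t=\Pi_t\bv_t$ almost surely. Let $\cW'$ be the set of $\w\in\cW$ at which
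$\Sigma(\w)$ has rank $k$, and let $\Pi(\w)$ project onto the range of
$\Sigma(\w)$. For fixed $\w\in\cW'$,
\[
\E_{z\sim\cP}\|(I-\Pi(\w))\nabla\ell(\w,z)\|^2
=\langle I-\Pi(\w),\Sigma(\w)\rangle=0 .
\]
The space $(\cW',d)$ is separable because $\gamma<\infty$. So for almost every
$S$, the map $\w\mapsto(I-\Pi(\w))\nabla\Ln(\w)$ vanishes on a countable dense
subset of $\cW'$. This map is $d$-continuous by Assumption~\ref{a:lip},
\eqref{eq:lip} and Lemma~\ref{lem:proj}. Hence it vanishes on $\cW'$, and in
particular at each $\w_t$.

By convexity, it follows that
\[
\Ln(\w_t)-\Ln(\w^\star)\le\langle\bv_t,\w_t-\w^\star\rangle
\le\langle\hat\Pi_t\bv_t,\w_t-\w^\star\rangle+2BG\|\hat\Pi_t-\Pi_t\| .
\]
Projection onto $\cH$ does not increase the distance to $\w^\star$, so
\eqref{eq:step} gives
\[
2\eta\langle\hat\Pi_t\bv_t,\w_t-\w^\star\rangle\le
\|\w_t-\w^\star\|^2-\E_t\|\w_{t+1}-\w^\star\|^2+\eta^2(G^2+k\sigma^2).
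\]
Take expectations and average over $t=1,\dots,T$. We have
$\|\w_1-\w^\star\|\le2B$, and Theorem~\ref{thm:sub} gives
$\E\|\hat\Pi_t-\Pi_t\|\le2CG\Gamma/(\alpha_t\sqrt m)$. Jensen's inequality for
$\bar\w$ completes the proof.
\end{proof}

\textbf{Why $\Gamma$ is needed for general losses.} Take $k=1$ and $\w_0=0$. Let
$\be$ be a unit vector orthogonal to the direction that the tie-breaking rule
selects for the zero matrix. Let $z$ be uniform on $\{0,\be\}$, and let
$\ell(\w,z)=\langle\w,z\rangle$. The assumptions hold with $d\equiv0$, so
$\gamma=0$, and the eigen-gap is $1/2$.

With probability $2^{-m}$, every public example is zero. On this event
$\cE=1/2$, the projections $\hat\Pi_t$ and $\Pi_t$ have orthogonal ranges, and
all iterates are orthogonal to $\be$. The excess risk on $\cH$ is then $B$ times
the fraction of private examples equal to $\be$, which tends to $B/2$ as
$n\to\infty$. Thus $\Gamma$ cannot be replaced by $\rho\gamma$ for all losses in
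Theorems~\ref{thm:conc}, \ref{thm:sub} and~\ref{thm:convex}. The example falls
outside Theorem~\ref{thm:main}, because its risk is not bounded below on $\R^p$.

\end{document}
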